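\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Efficient estimation for diffusion processes\\ under a fixed proportion of outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies an ergodic diffusion process sampled at high frequency, when each observation is an additive or a replacement outlier with a fixed unknown probability $\ep<1$.
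Nakagawa and Shimizu proved the asymptotic normality of the $\gamma$-divergence estimator for data without outliers. We show that their conclusion fails for $\ep>0$, and we construct estimators that are jointly asymptotically normal, at the same rates, for every $\ep<1$.
The drift is estimated with no loss of efficiency.
For the diffusion coefficient $\sigma$, the asymptotic variance is $\sigma^2/\{2(1-\ep)\}$ when the outliers have smooth densities. It is larger by an explicit factor $\Lambda(\ep)\in(1,3]$ when the additive outliers have an arbitrary unknown atomless law.
We prove that both variances are optimal and determine the smoothness at which one gives way to the other.
\end{abstract}

\section{Introduction}

This paper concerns the estimation of a diffusion process from high frequency data of which a fixed proportion are outliers.
For clean data, the quasi-likelihood estimator of \citet{kessler} is asymptotically normal and attains the bound of \citet{gobet}, but it is sensitive to outliers.
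A common remedy is to use the density power divergence \citep{basu} or the $\gamma$-divergence \citep{jones,fujisawa}.
For diffusion processes, the former was studied by \citet{lee} and \citet{song}, and in several dimensions by \citet{barick}.
Recently, \citet{ns} proved that the $\gamma$-divergence estimator is asymptotically normal, with rate $\sqrt{nh_n}$ for the drift and $\sqrt n$ for the diffusion coefficient, where $n$ is the sample size and $h_n$ the sampling step.

However, these limit theorems assume that there are no outliers, and their covariances exceed the efficient one.
The closest result that we know for contaminated data is due to \citet{eguchi}. It covers general volatility models on a bounded time interval, with finitely many jumps and spikes, and treats the drift as a nuisance.
Methods for a diffusion plus noise \citep{gloter,nakakita} regard every observation as noisy, and estimate the diffusion coefficient at a rate slower than $\sqrt n$.
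Thus the rates of \citet{ns} have not been justified in the setting of their own simulations, where five percent of the data are outliers.

The aim of this paper is to extend their theorem to every contamination probability $\ep<1$, and to replace its covariance by the best possible one.
The additive outliers need have neither a density nor any moment.
We find that ignorance of their law costs nothing for the drift. For the diffusion coefficient it multiplies the optimal variance by exactly
\begin{equation}\label{eq:Lambda}
\Lambda(\ep)=\frac{2\ep\,\mathrm{Li}_2(\ep)+(1-\ep)\log^2(1-\ep)}{2\ep\,\mathrm{Li}_2(\ep)-(1-\ep)\log^2(1-\ep)},
\qquad \mathrm{Li}_2(\ep)=\sum_{k\ge1}\frac{\ep^k}{k^2}.
\end{equation}
The limit $\Lambda(0)=3$ agrees with the known cost of fitting Gaussian measurement noise when none is present \citep{amz}.

Section \ref{sec:est} describes the outlier model and the estimators.
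Section \ref{sec:asymp} states their joint asymptotic normality.
Section \ref{sec:opt} shows that the $\gamma$-divergence estimator loses its rate under contamination, and gives the lower bounds.
Section \ref{sec:end} concludes, and the proofs are in the Appendix.

\section{Robust estimation under contamination}\label{sec:est}

\subsection{Outlier model and the $\gamma$-divergence estimator}
As in the theorem of \citet{ns}, let
\begin{equation}\label{eq:sde}
dX_t=b(X_t,\mu)\,dt+\sigma\,dw_t,\qquad X_0=x_0,
\end{equation}
where $w$ is a Wiener process independent of $x_0$.
The parameter $(\mu,\sigma)$ ranges over a compact set $\Theta_\mu\times\Theta_\sigma\subset\mathbb R^d\times(0,\infty)$, and the true value $(\mu_0,\sigma_0)$ is an interior point.
Write $h=h_n$ and $t_i=ih$. For $i=1,\dots,n$ we observe
\[
Y_i=\begin{cases}X_{t_i},&R_i=0\quad\text{(clean observation)},\\
X_{t_i}+Z_i,&R_i=1\quad\text{(additive outlier)},\\
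Z_i',&R_i=2\quad\text{(replacement outlier)}.\end{cases}
\]
All the variables $R_i,Z_i,Z_i'$ are independent of each other and of $(x_0,w)$.
The label $R_i$ equals $0,1,2$ with probabilities $p,\ep_1,\ep_2$, and $\ep=\ep_1+\ep_2=1-p<1$.
The law of $Z_i$ is $G$, and $Z_i'$ has density $f$. None of $\ep_1,\ep_2,G,f$ is known.

For $\gamma>0$, the $\gamma$-divergence estimator $(\hat\mu_n^{(\gamma)},\hat\sigma_n^{(\gamma)})$ maximizes
\[
\sum_{i=2}^n\sigma^{-\gamma/(1+\gamma)}\exp\left\{-\frac{\gamma(Y_i-Y_{i-1}-hb(Y_{i-1},\mu))^2}{2\sigma^2h}\right\}.
\]
Its Gaussian weight removes large outliers. The difficulty comes from outliers within distance of order $\sqrt h$ of the path. They cannot be recognized individually, and their proportion is typically much larger than $n^{-1/2}$.
We therefore build an estimating function whose mean they do not affect.

\subsection{Estimation for SDE using corrected Gaussian weights}
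There are two versions, indexed by $a\in\{0,1\}$. The version $a=0$ is meant for smooth $G$, and $a=1$ for general $G$.
Let $m\ge3$. For $A=\{j_0<\dots<j_l\}\subset\{1,\dots,m\}$, define symmetric $m\times m$ matrices $L_A$ and $P_A$ by
\[
z^\top L_Az=\sum_{r=1}^l\frac{(z_{j_r}-z_{j_{r-1}})^2}{j_r-j_{r-1}},\qquad
z^\top P_Az=\sum_{j\in A}(z_j-\bar z_A)^2,
\]
where $\bar z_A$ is the mean of $(z_j)_{j\in A}$. Note that $P_A$ is an orthogonal projection.
Put $Q_A=0$ for $|A|\le2$, and
\[
Q_A=L_A-a\,\frac{\tr L_A}{\tr L_A^2}\,L_A^2\quad(|A|\ge3),\qquad
N_B=\sum_{A\subset B}(-1)^{|B|-|A|}Q_A .
\]
M\"obius inversion gives $\sum_{B\subset A}N_B=Q_A$.
With $\gamma_m=8^{-m}$ and $\omega(t)=(8e^{-4t}-e^{-t})/7$, define
\begin{equation}\label{eq:psi}
\begin{gathered}
q_B(z)=\omega(\gamma_m z^\top P_Bz)\,z^\top N_Bz\quad(z\in\mathbb C^m),\\
\psi_{m,B}(y)=\E\, q_B(y+\mathrm iW'),\qquad \psi_m(y)=\sum_{|B|\ge3}\psi_{m,B}(y)\quad(y\in\mathbb R^m).
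\end{gathered}
\end{equation}
Here $W'$ is a Wiener process evaluated at times $1,\dots,m$, so the expectation is an elementary Gaussian integral.

On rescaled data, the weight $\omega$ is close to one if the observations in $B$ are all clean, and is usually close to zero otherwise. Hence $\sum_Bq_B$ selects the form $Q_A$ of the unknown clean set $A$.
For $a=1$ this form has trace zero, which is the way independent noise is cancelled in \citet{zhou}.
The imaginary perturbation undoes the Gaussian smoothing caused by $w$. This device is due to \citet{stefanski}; see also \citet{novick}.

Let $n_0=\lceil n^{2/3}\rceil$, and split the data into blocks $\mathbf Y_i=(Y_{i+1},\dots,Y_{i+m})$ with starting points in
\[
\cI_0(m)=\{0,m,\dots\}\cap[0,n_0-m],\qquad \cI_1(m)=\{n_0,n_0+m,\dots\}\cap[0,n-m].
\]
For a function $\phi$ on $\mathbb R^m$, put $\cD\phi(y)=y^\top\nabla\phi(y)$ and
\[
\PP_k(\phi;\sigma)=\frac1{m|\cI_k(m)|}\sum_{i\in\cI_k(m)}\phi\Big(\frac{\mathbf Y_i}{\sigma\sqrt h}\Big),\qquad k=0,1 .
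\]
Set $I_a(\ep)=2(1-\ep)/\Lambda(\ep)^a$, with $I_a(1)=0$. Fix $\beta\in(0,1]$, the basic choice being $\beta=1$. The estimator is computed in four steps.

\begin{enumerate}[label=\textbf{Step \arabic*.},wide]
\item Let $k_v(u)=v^{-1/2}e^{-u^2/(2v)}$ and
\[
\psi_{\rm pil}(y)=k_2(y_2-y_1)+k_2(y_3-y_2)-2k_1(y_3-y_1).
\]
Let $\tilde\sigma$ minimize $|\PP_0(\psi_{\rm pil};\sigma)|$ over $\Theta_\sigma$. Define $\tilde\ep\in[0,1]$ by
$(1-\tilde\ep)^2=n_0^{-1}\sum_{i=2}^{n_0}1\{|Y_i-Y_{i-1}|\le h^{1/4}\}$.

\item Let $M_n=3+\lfloor|\log(nh^{1+\beta})|^{1/2}\rfloor$, and let $\hat m\in\{3,\dots,M_n\}$ minimize
\[
|\PP_0(\psi_m^2;\tilde\sigma)-I_a(\tilde\ep)|+|\PP_0(\cD\psi_m;\tilde\sigma)-I_a(\tilde\ep)| .
\]
One Newton step in $\log\sigma$ gives
\[
\hat\sigma_n=\tilde\sigma\exp\big\{\PP_1(\psi_{\hat m};\tilde\sigma)/\PP_1(\cD\psi_{\hat m};\tilde\sigma)\big\},
\]
with $\hat\sigma_n=\tilde\sigma$ if the denominator vanishes.

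\item Let $l_n=\lceil h^{-1/4}\rceil$ and $n'=n-l_n+1$. For $0\le i<n'$ and $1\le l\le l_n$, let $c_{i,l}$ be the smallest maximizer of
$x\mapsto\#\{1\le j\le l:|Y_{i+j}-x|\le l\sqrt h\}$.
Let $\hat X_i$ be the midpoint of the smallest nonempty interval among
\[
\bigcap_{j=l}^{l_n}\big[c_{i,j}-2j\sqrt h,\ c_{i,j}+2j\sqrt h\big],\qquad l=1,\dots,l_n .
\]

\item Let $\hat\mu_n$ minimize over $\Theta_\mu$
\[
\mathbb Q_n(\mu)=\frac1{n'}\sum_{i=0}^{n'-1}\big\{b(\hat X_i,\mu)^2+\hat\sigma_n^2\,\partial_xb(\hat X_i,\mu)\big\}.
\]
\end{enumerate}
Step 3 combines the modal interval of \citet{chernoff} with the selection rule of \citet{lepski} and \citet{gn}.
The contrast in Step 4 is the continuous-time likelihood contrast with its stochastic integral removed by It\^o's formula, as in \citet{lanska} and \citet{sorensen}.

\section{Asymptotic properties}\label{sec:asymp}

In this section we state the limit theorem for $(\hat\mu_n,\hat\sigma_n)$.
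Let $\mathscr P$ be the class of functions of $(x,\mu)$ bounded by $C(1+|x|)^C$, with $C$ independent of $\mu$. We use the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $b(\cdot,\mu_0)$ is Lipschitz.
\item\label{A2} $X$ is ergodic, and its invariant law $\nu_0$ has moments of all orders.
\item\label{A3} $\sup_t\E|X_t|^k<\infty$ for every $k>0$.
\item\label{A4} For $0\le j,l\le2$, the derivatives $\partial_x^j\partial_\mu^lb$ exist, are continuous and belong to $\mathscr P$.
\item\label{A5} $b(\cdot,\mu)=b(\cdot,\mu_0)$ holds $\nu_0$-almost everywhere only for $\mu=\mu_0$.
\item\label{A6} $S=\int\partial_\mu b(x,\mu_0)\partial_\mu b(x,\mu_0)^\top d\nu_0(x)$ is positive definite.
\item\label{A7} $G$ has no atoms, and $f$ is $\beta$-H\"older continuous on $\mathbb R$.
\end{enumerate}
Conditions \ref{A1}--\ref{A6} are those of \citet{ns}, except for the count of derivatives. We use two in $\mu$ rather than three, and two in $x$ where they explicitly ask for one.

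\begin{theorem}\label{thm:main}
Let $0\le\ep<1$. Assume \ref{A1}--\ref{A7}, $nh_n\to\infty$ and $nh_n^{1+\beta}\to0$.
If $a=0$, assume also that $G$ has a $\beta$-H\"older density $g$. Then
\[
\Big(\sqrt{nh_n}(\hat\mu_n-\mu_0),\ \sqrt n(\hat\sigma_n-\sigma_0)\Big)\xrightarrow{\mathcal L}N_{d+1}(0,\Sigma_a),
\]
where
\[
\Sigma_0=\sigma_0^2\begin{pmatrix}S^{-1}&0\\0&\dfrac1{2(1-\ep)}\end{pmatrix},\qquad
\Sigma_1=\sigma_0^2\begin{pmatrix}S^{-1}&0\\0&\dfrac{\Lambda(\ep)}{2(1-\ep)}\end{pmatrix}.
\]
\end{theorem}

\noindent The proof is given in Appendix \ref{app:main}.

\begin{remark}
For $\beta=1$, the sampling conditions are exactly those of \citet[Theorem 3.1]{ns}. That theorem treats $\ep=0$ and gives the covariance
\[
\sigma_0^2\operatorname{diag}\left(\frac{(1+\gamma)^3}{(1+2\gamma)^{3/2}}S^{-1},\ \frac{(1+\gamma)^3(3\gamma^2+4\gamma+2)}{4(1+2\gamma)^{5/2}}\right).
\]
At $\ep=0$, our $\Sigma_0$ is strictly smaller for every $\gamma>0$.
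For $\gamma=0.3$ the two constants above are $1.086$ and $0.589$, on clean data. With five percent of Gaussian outliers of either type, Theorem \ref{thm:main} gives $1$ and $0.526$.
\end{remark}

\begin{remark}
The block $\sigma_0^2S^{-1}$ does not depend on $\ep$. It is the efficiency bound for $\mu$ when the whole uncontaminated path is observed and $\sigma_0$ is known \citep{kutoyants}. It is attained even when most observations are outliers.
\end{remark}

\begin{remark}\label{rem:kappa}
The gap between consecutive clean observations equals $k$ with probability $p\ep^{k-1}$. Its first two negative moments are
$\kappa_1=-(p/\ep)\log p$ and $\kappa_2=(p/\ep)\mathrm{Li}_2(\ep)$, both equal to $1$ at $\ep=0$. In these terms
\[
\Lambda(\ep)=\frac{2\kappa_2+\kappa_1^2}{2\kappa_2-\kappa_1^2}.
\]
Since $\kappa_1^2\le\kappa_2$, we have $1<\Lambda\le3$. Moreover $\Lambda(1/2)\approx2.40$, and $\Lambda(\ep)\to1$ as $\ep\to1$.
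\end{remark}

\section{Robustness and optimality}\label{sec:opt}

In this section we show that a change of estimator was necessary, and that the variances for $\sigma$ cannot be reduced.
The first result covers both outlier scenarios of \citet{ns}.

\begin{proposition}\label{prop:fail}
Assume \ref{A1}--\ref{A4}, $nh_n\to\infty$ and $nh_n^2\to0$. Let $\ep>0$, and let $G$ and $f$ be nondegenerate Gaussian. Then, for every $\gamma>0$,
$\sqrt n\,|\hat\sigma_n^{(\gamma)}-\sigma_0|\to\infty$ in probability.
\end{proposition}

For the lower bounds, $\mu_0,\ep_1,\ep_2,f$ and the law of $x_0$ are fixed and may be known. For $\alpha\in[0,1]$, put
\[
\|g\|_\alpha=\int|g|+\sup|g|+\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|^\alpha}.
\]
Let $\mathcal G_\alpha$ be the set of continuous probability densities with $\|g\|_\alpha<\infty$ and $g(0)>0$. It is an open subset of a complete metric space, and hence a Baire space.
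Let $\ell\ge0$ be a bounded, continuous, even loss function that is nondecreasing on $[0,\infty)$.
For positive estimators $\check\sigma_n$, define
\[
\mathcal R_n(\sigma,g)=\E_{\sigma,g}\,\ell\big(\sqrt n\log(\check\sigma_n/\sigma)\big),\qquad r_a=\int\ell\,dN\big(0,1/I_a(\ep)\big),
\]
where $g$ is the density of $G$. Under Theorem \ref{thm:main}, the risk of $\hat\sigma_n$ tends to $r_a$.

\begin{theorem}\label{thm:lower}
Assume \ref{A1}, \ref{A3}, $nh_n\to\infty$ and $nh_n^2\to0$. Let $g_0\in\mathcal G_\alpha$ and $\delta>0$. The following hold for every sequence $\check\sigma_n$.
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\liminf_{n\to\infty}\ \sup_{|\sigma-\sigma_0|<\delta}\mathcal R_n(\sigma,g_0)\ge r_0$.
\item If $\ep_1>0$ and $nh_n^{1+\alpha}\to\infty$, the latter being automatic for $\alpha=0$, then
\[
\liminf_{n\to\infty}\ \sup_{g\in\mathcal G_\alpha,\ |\sigma-\sigma_0|+\|g-g_0\|_\alpha<\delta}\mathcal R_n(\sigma,g)\ge r_1 .
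\]
\item In the setting of (ii), suppose that \ref{A3} holds for each $\sigma$ in an open interval $O$. Then $\limsup_n\mathcal R_n(\sigma,g)\ge r_1$ for all $(\sigma,g)$ outside a meagre subset of $O\times\mathcal G_\alpha$.
\end{enumerate}
\end{theorem}

\noindent The proofs are given in Appendices \ref{app:fail} and \ref{app:lower}.

\begin{remark}
Let $f$ be Lipschitz, $\ep_1>0$, and let $g\in\mathcal G_\alpha$ be unknown. By Theorems \ref{thm:main} and \ref{thm:lower}, the optimal variance for $\sigma$ is
\[
\frac{\sigma_0^2}{2(1-\ep)}\quad\text{if }nh_n^{1+\alpha}\to0,\qquad\qquad
\frac{\sigma_0^2\Lambda(\ep)}{2(1-\ep)}\quad\text{if }nh_n^{1+\alpha}\to\infty .
\]
For the step $h_n=n^{-0.55}$ used by \citet{ns}, the change occurs at $\alpha=9/11$.
Part (iii) shows that the factor $\Lambda$ is unavoidable for a generic fixed $(\sigma,g)$, and not only in the worst case over a neighbourhood.
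\end{remark}

\section{Concluding remarks}\label{sec:end}

We obtained joint asymptotic normality for the model \eqref{eq:sde} under any fixed proportion of additive and replacement outliers, with optimal variances.
Our tuning is chosen for the asymptotic theory, and we have not studied its finite-sample behaviour.
State-dependent diffusion coefficients, replacement laws without a H\"older density, and the boundary case $nh_n^{1+\alpha}\asymp1$ are not treated here.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $b_0=b(\cdot,\mu_0)$, $\dot b=\partial_\mu b(\cdot,\mu_0)$, $s=\sigma_0\sqrt h$, $\rho_n=nh^{1+\beta}$ and $I=I_a(\ep)$.
Constants $C$ do not depend on $n,m,i$, and $n$ is large. We have $1/n\le h\le\rho_n\to0$, so the definition of $M_n$ gives
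\begin{equation}\label{eq:small}
e^{CM_n}(\rho_n^c+h^c+n^{-c})\to0\qquad\text{for all }C,c>0 .
\end{equation}
By \ref{A1} and \ref{A3}, for $r\ge1$ and $\delta\le1$,
\begin{equation}\label{eq:inc}
\E\sup_{t\le u\le t+\delta}|X_u-X_t|^{2r}\le C_r\delta^r .
\end{equation}
A H\"older density is bounded, and a continuous distribution function is uniformly continuous. Hence
\[
\eta(r):=\ep_1\sup_zG([z-r,z+r])+2r\ep_2\sup f\to0\qquad(r\to0).
\]
Given $X$ and the contamination variables at all other indices, $\eta(r)$ bounds the probability that $Y_i$ is an outlier within distance $r$ of a given point.

\subsection*{Approximation of one block}
Let $\F_i$ be generated by $x_0$, $(w_t)_{t\le t_i}$ and $(R_j,Z_j,Z_j')_{j\le i}$.
For $m\ge2$, a star denotes time reversal: $y_j^*=y_{m+1-j}$ and $B^*=\{m+1-j:j\in B\}$.
For $K\ge2^m$, we call $\phi=\sum_{|B|\ge2}\phi_B$ \emph{$K$-admissible} if its components are real $C^2$ functions with
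\[
\phi_B(y)=\phi_B(P_By),\qquad \phi_{B^*}(y^*)=\phi_B(y),
\]
and if $\phi_B$ and its partial derivatives up to order two are bounded in absolute value by $Ke^{-|P_By|^2/K}$. We will often use
\begin{equation}\label{eq:pair}
|P_By|^2\ge(y_j-y_{j'})^2/2\qquad(j,j'\in B).
\end{equation}

For $1\le j\le m$, put $W^i_j=(w_{t_{i+j}}-w_{t_i})/\sqrt h$ and $\xi^i_j=Z_{i+j}1\{R_{i+j}=1\}$.
Let $\cA_i=\{j:R_{i+j}=0\}$ and $\mathcal B_i=\{j:R_{i+j}\ne2\}$. Define
\[
\phi[i]=\phi(\mathbf Y_i/s),\qquad
\phi^\circ[i]=\sum_{B\subset\mathcal B_i}\phi_B(W^i+\xi^i/s),\qquad
\phi^\infty[i]=\sum_{B\subset\cA_i}\phi_B(W^i).
\]
The variable $\phi^\circ[i]$ is independent of $\F_i$, and these variables are i.i.d.\ over disjoint blocks. We drop $i$ when only the law matters.
Finally, let
\[
F_x(dz)=p\delta_0(dz)+\ep_1G(dz)+\ep_2f(x+z)\,dz
\]
be the law of $Y_j-X_{t_j}$ given $X_{t_j}=x$, and put $\bar\phi(x)=\int\E\phi(W+z/s)\,F_x^{\otimes m}(dz)$.

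\begin{lemma}\label{lem:block}
Let $\phi$ be $K$-admissible and $mh\le1$. Then, with $C$ independent of $K$ and $\phi$:
\begin{enumerate}[label=(\alph*)]
\item $\E(\phi[i]-\phi^\circ[i])^2\le K^C\sqrt h$;
\item $\E(\phi^\circ-\phi^\infty)^2\to0$ as $n\to\infty$, for fixed $\phi$;
\item $\E\big|\E[\phi[i]\mid\F_i]-\bar\phi(X_{t_i})\big|\le K^Ch^{(1+\beta)/2}$;
\item $\E[\phi^\circ W_m]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x=X_{t_i}$ and $U_j=(X_{t_{i+j}}-x)/s$. By \ref{A1}, \ref{A3} and \eqref{eq:inc},
\begin{equation}\label{eq:euler}
U_j=W_j+j\sqrt h\,b_0(x)/\sigma_0+\Delta_j,\qquad \|\Delta_j\|_{L^2}\le Cm^{3/2}h,\qquad \E|U-W|^2\le Cm^3h .
\end{equation}

(a) If $B\subset\mathcal B_i$, then $\phi_B(\mathbf Y_i/s)=\phi_B(U+\xi/s)$, and we apply \eqref{eq:euler} and the bound on $\nabla\phi_B$.
Otherwise $R_{i+j}=2$ for some $j\in B$. Integrating over $Z'_{i+j}$ and using \eqref{eq:pair}, we get
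$\E[\phi_B(\mathbf Y_i/s)^2;R_{i+j}=2]\le K^2\sqrt{\pi K}\,s\sup f$.
There are at most $K$ sets $B$, so (a) follows.

(b) Let $j\ne j'$ belong to $B$. The event $\{R_j=1,\ |\xi_j-\xi_{j'}|\le\sqrt s\}$ has probability at most $\eta(\sqrt s)$. By \eqref{eq:pair}, it follows that $\phi_B(W+\xi/s)1\{R_j=1\}\to0$ in probability. This variable is bounded, which gives (b).

For (c) and (d) we need a consequence of reversibility. Suppose that $\Phi$ has a bounded continuous gradient, $\Phi(y+c\mathbf 1)=\Phi(y)$ and $\Phi(y^*)=\Phi(y)$.
The vectors $W$ and $W^*$ have the same law modulo multiples of $\mathbf 1=(1,\dots,1)$. Thus the numbers $d_j=\E\partial_j\Phi(W)$ satisfy $d_j=d_{m+1-j}$. They also sum to zero, so
\begin{equation}\label{eq:rev}
\sum_jj\,\E\partial_j\Phi(W)=\frac{m+1}2\sum_jd_j=0 .
\end{equation}

(c) Given $\F_i$ and the whole path, the variables $Y_{i+j}-X_{t_{i+j}}$ are independent with laws $F_{X_{t_{i+j}}}$.
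Replace these laws by $F_x$, one at a time. The $j$th replacement affects only components with $j\in B$.
The difference of the two laws has a density bounded by $C|X_{t_{i+j}}-x|^\beta$, and $\int|\phi_B(y+ze_j/s)|\,dz\le K^Cs$ for all $y$ by \eqref{eq:pair}.
The total error is therefore at most $K^Ch^{(1+\beta)/2}$ in $L^1$.

After the replacements we are left with $\E[\Phi_x(U)\mid\F_i]$, where $\Phi_x(y)=\int\phi(y+z/s)F_x^{\otimes m}(dz)$. By \eqref{eq:euler} and Taylor's formula,
\[
\Phi_x(U)=\Phi_x(W)+\frac{\sqrt h\,b_0(x)}{\sigma_0}\sum_jj\,\partial_j\Phi_x(W)+O_{L^1}(K^Ch).
\]
The first term has conditional mean $\bar\phi(x)$. The second has conditional mean zero by \eqref{eq:rev}.

(d) Let $\Phi(y)=\E\sum_{B\subset\mathcal B}\phi_B(y+\xi/s)$. The coordinates are contaminated in an i.i.d.\ way, so \eqref{eq:rev} applies to $\Phi$. Since $\operatorname{Cov}(W_j,W_m)=j$, Gaussian integration by parts gives $\E[\phi^\circ W_m]=\sum_jj\,\E\partial_j\Phi(W)=0$.
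\end{proof}

\subsection*{The corrected estimating function}

\begin{lemma}\label{lem:psi}
\begin{enumerate}[label=(\alph*)]
\item The functions $\psi_m$, $\cD\psi_m$ and $\cD^2\psi_m$ are $e^{Cm}$-admissible.
\item If $a=1$, then $\bar\psi_m\equiv0$. If $a=0$, then $\sup_x|\bar\psi_m(x)|\le e^{Cm}h^{(1+\beta)/2}$.
\item As $m\to\infty$, both $m^{-1}\E(\psi_m^\infty)^2$ and $m^{-1}\E(\cD\psi_m)^\infty$ tend to $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\|Q_A\|\le2\tr L_A\le4m$. Hence $\|N_B\|\le4m2^{|B|}$, and also $N_B=P_BN_BP_B$.
The covariance of $W'$ has trace $m(m+1)/2$, so
\begin{equation}\label{eq:exp}
\E e^{16\gamma_m|W'|^2}\le\{1-16m(m+1)8^{-m}\}^{-1/2}\le2 .
\end{equation}
At $y+\mathrm iv$, the function $q_B$ and its derivatives up to order four are bounded by
\[
Cm2^m(1+|P_By|+|v|)^6\exp\{-\gamma_m|P_By|^2+4\gamma_m|v|^2\}.
\]
Take $v=W'$ and apply \eqref{eq:exp}. On functions of $P_By$, the operator $\cD$ equals $(P_By)^\top\nabla$. Powers of $|P_By|$ are absorbed by $e^{-\gamma_m|P_By|^2/2}$ at the price of a fixed power of $1/\gamma_m$. This proves the required bounds.
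The components are real because $W'$ and $-W'$ have the same law. The reversal property follows from $q_{B^*}(z^*)=q_B(z)$ and the reversibility of $W'$ modulo $\mathbf 1$.

(b) For independent $W$ and $W'$, the law of $\zeta=W+\mathrm iW'$ is invariant under multiplication by $e^{\mathrm i\vartheta}$.
The function $q_B$ is entire, and $q_B(z+\zeta)$ is integrable by the bound above. Averaging over $\vartheta$ and using the mean value property gives
\[
\E\psi_{m,B}(z+W)=\E q_B(z+\zeta)=q_B(z).
\]
Thus $\bar\psi_m(x)=\sum_B\E q_B(V)$, where $sV$ has law $F_x^{\otimes m}$.

Let $a=1$. The matrix $\E[\omega(\gamma_m|P_BV|^2)P_BVV^\top P_B]$ exists, since the integrand is bounded. It is supported on $B\times B$, is invariant under permutations of $B$, and annihilates $\mathbf 1$. Hence it equals $cP_B$ for some $c$.
It follows that $\E q_B(V)=c\tr N_B=0$, because every $Q_A$ has trace zero.

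Let $a=0$. Then $F_x=p\delta_0+f_x(z)dz$, where $f_x=\ep_1g+\ep_2f(x+\cdot)$ is bounded and $\beta$-H\"older uniformly in $x$.
Split $\E q_B(V)$ according to the set of nonzero coordinates of $V$ in $B$.
The empty set contributes $q_B(0)=0$. A singleton $\{j\}$ contributes
\[
p^{|B|-1}(N_B)_{jj}\,s\int t^2\omega\big(\gamma_m(1-1/|B|)t^2\big)f_x(st)\,dt .
\]
Our choice of $\omega$ gives $\int t^2\omega(ct^2)dt=0$ for all $c>0$. We may therefore subtract $f_x(0)$ from $f_x(st)$, and the contribution is at most $e^{Cm}s^{1+\beta}$ in absolute value.
If the set contains two indices $j,j'$, choose a third index $j''\in B$. By \eqref{eq:pair}, $|P_Bz|^2\ge\{(z_j-z_{j''})^2+(z_{j'}-z_{j''})^2\}/4$. Integration over $z_j$ and $z_{j'}$ then gives the bound $e^{Cm}s^2$.
Summing these contributions proves (b).

(c) Put $\zeta=W+\mathrm iW'$ again. By M\"obius inversion,
\[
\sum_{B\subset A}q_B(\zeta)-\zeta^\top Q_A\zeta=\sum_{B\subset A}\{\omega(\gamma_m\zeta^\top P_B\zeta)-1\}\,\zeta^\top N_B\zeta .
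\]
Since $\omega(0)=1$ and $\sum_B\|N_B\|\le4m3^m$, this difference is bounded by $Cm3^m\gamma_m|\zeta|^4e^{4\gamma_m|W'|^2}$. The same bound holds for its derivative in the direction $W$.
By \eqref{eq:exp}, the $L^2$ norm of the bound is at most $Cm^5(3/8)^m$.
With $J_A=\E W^\top Q_AW$, we obtain
\begin{equation}\label{eq:quad}
\psi_m^\infty=W^\top Q_\cA W-J_\cA+o_{L^2}(1),\qquad(\cD\psi_m)^\infty=2W^\top Q_\cA W+o_{L^2}(1).
\end{equation}

For $|A|=l+1\ge3$, write $L_A=D^\top D$, where $(Dz)_r=(z_{j_r}-z_{j_{r-1}})/\sqrt{k_r}$ and $k_r=j_r-j_{r-1}$.
Then $DW$ is standard normal in $\mathbb R^l$, and $W^\top Q_AW$ is the quadratic form in $DW$ with matrix $\mathrm{Id}-cDD^\top$, where $c=a\tr L_A/\tr L_A^2$. Consequently
\[
J_A=l-a\frac{(\tr L_A)^2}{\tr L_A^2},\qquad
\operatorname{Var}(W^\top Q_AW)=2(l-2c\tr L_A+c^2\tr L_A^2)=2J_A .
\]
In particular $0\le J_A\le m$.
Moreover $\tr L_A=2\sum k_r^{-1}$ and $\tr L_A^2=4\sum k_r^{-2}+2\sum(k_rk_{r+1})^{-1}$.
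The successive gaps between clean indices are i.i.d.\ geometric. With the notation of Remark \ref{rem:kappa}, the law of large numbers gives
\begin{equation}\label{eq:lln}
m^{-1}\big(|\cA|,\ \tr L_\cA,\ \tr L_\cA^2\big)\to p\,\big(1,\ 2\kappa_1,\ 4\kappa_2+2\kappa_1^2\big)
\end{equation}
almost surely and boundedly. Hence $2\E J_\cA/m\to2p/\Lambda^a=I$, and (c) follows from \eqref{eq:quad}.
\end{proof}

\subsection*{The diffusion coefficient}
First, we treat Step 1. Let $\Pi_n(\sigma)=\PP_0(\psi_{\rm pil};\sigma)$, and note that $\E k_v(u+W_j)=k_{v+j}(u)$.
Apply Lemma \ref{lem:block}(a),(b) and Chebyshev's inequality to $\psi_{\rm pil}(\sigma_0\,\cdot/\sigma)$ and its derivative in $\sigma$. This shows that $\Pi_n\to\Pi$ and $\Pi_n'\to\Pi'$ pointwise in probability, where
\[
\Pi(\sigma)=\tfrac23p^2\big\{(2+\sigma_0^2/\sigma^2)^{-1/2}-(1+2\sigma_0^2/\sigma^2)^{-1/2}\big\}.
\]
The convergence is uniform on compact subsets of $(0,\infty)$, because $\Pi_n'$ and $\Pi_n''$ are bounded there by constants.
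The only zero of $\Pi$ is $\sigma_0$, and $\Pi'(\sigma_0)\ne0$.

For $V$ with i.i.d.\ coordinates,
\[
\E\psi_{\rm pil}(W+V)=\E[k_3(V_2-V_1)+k_3(V_3-V_2)-2k_3(V_3-V_1)]=0 .
\]
So $\bar\psi_{\rm pil}\equiv0$. Lemma \ref{lem:block}(c) and the orthogonality of martingale differences give $\Pi_n(\sigma_0)=O_p(n_0^{-1/2}+h^{(1+\beta)/2})$. Since $|\Pi_n(\tilde\sigma)|\le|\Pi_n(\sigma_0)|$, we obtain consistency and then
\begin{equation}\label{eq:pilot}
\tilde\sigma-\sigma_0=O_p(n^{-1/3}).
\end{equation}
The indicator in the definition of $\tilde\ep$ differs from $1\{R_{i-1}=R_i=0\}$ with probability at most $C\sqrt h+2\eta(h^{1/4})$. Hence $\tilde\ep\to\ep$ and $I_a(\tilde\ep)\to I$ in probability.

Next, we treat the choice of $\hat m$. Put $V_{n,m}=\E(\psi_m^\circ)^2/m$ and $H_{n,m}=\E(\cD\psi_m)^\circ/m$.
By Lemmas \ref{lem:block}(a) and \ref{lem:psi}(a), for $k=0,1$,
\[
\E|\PP_k(\psi_m^2;\sigma_0)-V_{n,m}|+\E|\PP_k(\cD\psi_m;\sigma_0)-H_{n,m}|\le e^{Cm}(h^{1/4}+n^{-1/3}).
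\]
Both averages are Lipschitz in $\log\sigma$ with constant $e^{Cm}$. Summing over $m$ and using \eqref{eq:small} and \eqref{eq:pilot}, we get
\[
\max_{3\le m\le M_n}\big\{|\PP_k(\psi_m^2;\tilde\sigma)-V_{n,m}|+|\PP_k(\cD\psi_m;\tilde\sigma)-H_{n,m}|\big\}\xrightarrow{p}0 .
\]
Let $e_{n,m}=|V_{n,m}-I|+|H_{n,m}-I|$. The definition of $\hat m$ now gives $e_{n,\hat m}\le e_{n,m}+o_p(1)$ for each fixed $m$.
By Lemmas \ref{lem:block}(b) and \ref{lem:psi}(c), $\lim_m\lim_ne_{n,m}=0$. Therefore
\begin{equation}\label{eq:select}
V_{n,\hat m}\xrightarrow{p}I,\qquad\PP_1(\cD\psi_{\hat m};\tilde\sigma)\xrightarrow{p}I .
\end{equation}

The derivative of $\PP_1(\phi;\sigma)$ in $\log\sigma$ is $-\PP_1(\cD\phi;\sigma)$. Taylor's formula at $\tilde\sigma$ and \eqref{eq:pilot} yield
\[
\log(\hat\sigma_n/\sigma_0)=\frac{\PP_1(\psi_{\hat m};\sigma_0)+O_p(e^{CM_n}n^{-2/3})}{\PP_1(\cD\psi_{\hat m};\tilde\sigma)} .
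\]
Let $\zeta_{m,i}=\psi_m^\circ[i]-\E\psi_m^\circ$. Then $\psi_m[i]-\zeta_{m,i}$ is the sum of $\E[\psi_m[i]\mid\F_i]$ and the martingale difference obtained by centring $\psi_m[i]-\psi_m^\circ[i]$.
By Lemmas \ref{lem:block}(a),(c) and \ref{lem:psi}(b),
\[
\E\Big|n^{-1/2}\sum_{i\in\cI_1(m)}(\psi_m[i]-\zeta_{m,i})\Big|\le e^{Cm}(\rho_n^{1/2}+h^{1/4}).
\]
The sum of these bounds over $m\le M_n$ tends to zero, and $m|\cI_1(m)|/n\to1$ uniformly in $m\le M_n$. Thus
\begin{equation}\label{eq:sigma}
\sqrt n\log(\hat\sigma_n/\sigma_0)=\frac{1+o_p(1)}{I\sqrt n}\sum_{i\in\cI_1(\hat m)}\zeta_{\hat m,i}+o_p(1).
\end{equation}
Since $\hat m$ is $\F_{n_0}$-measurable, the summands are i.i.d.\ and centred given $\F_{n_0}$.
The same lemmas give $|\E\psi_m^\circ|\le e^{Cm}h^{1/4}$. By \eqref{eq:select}, the conditional variance of $n^{-1/2}\sum_i\zeta_{\hat m,i}$ therefore tends to $I$ in probability.
In particular $\hat\sigma_n-\sigma_0=O_p(n^{-1/2})$.

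\subsection*{The drift}
We first bound the error in Step 3. Call the level $l$ \emph{bad} for $i$ if $|c_{i,l}-X_{t_i}|>2l\sqrt h$. Consider the following events:
\begin{enumerate}[label=(\arabic*)]
\item $\max_{j\le l}|X_{t_{i+j}}-X_{t_i}|>l\sqrt h$;
\item fewer than $pl/2$ of $Y_{i+1},\dots,Y_{i+l}$ are clean;
\item some interval of length $2l\sqrt h$ contains at least $pl/2$ outliers among $Y_{i+1},\dots,Y_{i+l}$.
\end{enumerate}
If none occurs, the interval of radius $l\sqrt h$ around $X_{t_i}$ contains at least $pl/2$ of these observations. So does the interval around $c_{i,l}$, which must then contain a clean one. Hence $l$ is not bad.

Event (1) has probability at most $C_rl^{-r}$ for every $r$, by \eqref{eq:inc}. Event (2) has probability at most $e^{-pl/8}$.
A union bound over sets of $\lceil pl/2\rceil$ indices bounds the probability of (3) by $2^l\eta(2l_n\sqrt h)^{\lceil pl/2\rceil-1}$. Since $l_n\sqrt h\to0$, this is at most $e^{-l}$ for all $l\ge4/p$ once $n$ is large.
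Thus $l$ is bad with probability at most $C_rl^{-r}$, uniformly in $i$ and $n$.

Let $T_i$ be one plus the largest bad level, with $T_i=1$ if there is none. All moments of $T_i$ are bounded uniformly in $i$ and $n$.
Since $l_n\ge n^{1/8}$, with probability tending to one we have $T_i\le l_n$ for every $i$.
In that case the intersection in Step 3 with $l=T_i$ contains both $X_{t_i}$ and $\hat X_i$, so
\begin{equation}\label{eq:recon}
|\hat X_i-X_{t_i}|\le4T_i\sqrt h\qquad(0\le i<n').
\end{equation}

Put $T=n'h\sim nh$ and $u(x,\mu)=b(x,\mu)^2+\sigma_0^2\partial_xb(x,\mu)$.
From \eqref{eq:recon}, \eqref{eq:inc}, \ref{A3} and \ref{A4}, for $l=0,1,2$,
\begin{equation}\label{eq:contrast}
\sup_\mu\Big|\partial_\mu^l\mathbb Q_n(\mu)-\frac1T\int_0^T\partial_\mu^lu(X_t,\mu)\,dt\Big|=O_p(\sqrt h+n^{-1/2})=o_p(T^{-1/2}).
\end{equation}
The last equality uses $nh^2\to0$.
By \ref{A2}, the time averages converge to $\int\partial_\mu^lu\,d\nu_0$. The convergence is uniform in $\mu$, since the integrands are continuous and polynomially dominated and $\Theta_\mu$ is compact.

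If $v\in C^1$ and $v,v'$ grow polynomially, It\^o's formula for a primitive of $v$ gives
\begin{equation}\label{eq:ito}
\int_0^T(2b_0v+\sigma_0^2v')(X_t)\,dt=-2\sigma_0\int_0^Tv(X_t)\,dw_t+O_p(1).
\end{equation}
In particular $\int(2b_0v+\sigma_0^2v')\,d\nu_0=0$.
Taking $v=b(\cdot,\mu)$ shows that the limit of $\mathbb Q_n(\mu)$ is $\int(b(\cdot,\mu)-b_0)^2d\nu_0-\int b_0^2\,d\nu_0$. So $\hat\mu_n$ is consistent by \ref{A5}.
Taking for $v$ the entries of $\partial_\mu^2b(\cdot,\mu_0)$ shows that the limiting Hessian at $\mu_0$ is $2S$.
Finally, expand the equation $\partial_\mu\mathbb Q_n(\hat\mu_n)=0$ around $\mu_0$, and use \eqref{eq:contrast} and \eqref{eq:ito} with $v=\dot b$. This gives
\begin{equation}\label{eq:mu}
\sqrt{nh}\,(\hat\mu_n-\mu_0)=\sigma_0S^{-1}T^{-1/2}\int_0^T\dot b(X_t)\,dw_t+o_p(1).
\end{equation}

\subsection*{Joint convergence}
By \eqref{eq:inc} and the It\^o isometry, for $m\le M_n$ the two differences
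\begin{gather*}
\frac1{\sqrt T}\int_0^T\dot b(X_t)\,dw_t-\frac1{\sqrt n}\sum_{i\in\cI_1(m)}\dot b(X_{t_i})W^i_m,\\
\frac1T\int_0^T\dot b\dot b^\top(X_t)\,dt-\frac mn\sum_{i\in\cI_1(m)}\dot b\dot b^\top(X_{t_i})
\end{gather*}
have $L^1$ norm $O(\sqrt{M_nh}+n^{-1/6})$. By \eqref{eq:small}, they are $o_p(1)$ also at $m=\hat m$.

The vectors $n^{-1/2}(\dot b(X_{t_i})W^i_{\hat m},\ \zeta_{\hat m,i})$, $i\in\cI_1(\hat m)$, form a martingale difference array for the filtration $(\F_{n_0+k\hat m})_{k\ge0}$.
Their conditional cross-covariances vanish by Lemma \ref{lem:block}(d). Hence the sum of their conditional covariance matrices tends to $\operatorname{diag}(S,I)$ in probability.
The sum of their conditional fourth moments is $O_p(e^{CM_n}/n)=o_p(1)$.
By the martingale central limit theorem \citep[Corollary 3.1]{hall}, their sum converges in law to $N(0,\operatorname{diag}(S,I))$.
Together with \eqref{eq:sigma} and \eqref{eq:mu}, this proves Theorem \ref{thm:main}. \qed

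\section{Proof of Proposition \ref{prop:fail}}\label{app:fail}

Let $\varrho(z)=\{z^2-(1+\gamma)^{-1}\}e^{-\gamma z^2/2}$, $z_i=(Y_i-Y_{i-1})/s$ and $\Xi_n=n^{-1}\sum_{i=2}^n\varrho(z_i)$.
We have $\E\varrho(W_1)=0$ and $\int\varrho=\sqrt{2\pi/\gamma}/\{\gamma(1+\gamma)\}>0$.

First, we bound $\Xi_n$ from below. Let $f_x=\ep_1g+\ep_2f(x+\cdot)$, where $g$ is the density of $G$.
The difference of two independent variables with law $F_x$ has law $p^2\delta_0+\tilde f_x(z)dz$, where
\[
\tilde f_x(z)=pf_x(z)+pf_x(-z)+\int f_x(u)f_x(u+z)\,du .
\]
This function is Lipschitz uniformly in $x$, and $\tilde f_x(0)\ge\ep_1^2\int g^2+\ep_2^2\int f^2>0$.
For the admissible function $\phi(y)=\varrho(y_2-y_1)$ we therefore have $\bar\phi(x)=s\tilde f_x(0)\int\varrho+O(h)$, uniformly in $x$.
Apply Lemma \ref{lem:block}(c) with $\beta=1$, treating even and odd $i$ separately. This gives $\Xi_n\ge2c\sqrt h+O_p(h+n^{-1/2})$ for some $c>0$. Since $nh\to\infty$,
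\begin{equation}\label{eq:bias}
\Pr(\Xi_n\ge c\sqrt h)\to1 .
\end{equation}

Now fix $M$ and consider the event $E_n=\{\sqrt n|\hat\sigma_n^{(\gamma)}-\sigma_0|\le M\}$. On $E_n$ the estimate of $\sigma$ is an interior point, so
\[
\sum_i\varrho\big(\{\sigma_0z_i-\sqrt h\,b(Y_{i-1},\hat\mu_n^{(\gamma)})\}/\hat\sigma_n^{(\gamma)}\big)=0 .
\]
The functions $z\varrho'(z)$ and $\varrho''(z)$ are bounded, and the $Y_i$ have uniformly bounded moments. Hence, on $E_n$,
\[
|\Xi_n|\le\frac{\sqrt h}{\sigma_0}\sup_\mu\Big|\frac1n\sum_i\varrho'(z_i)b(Y_{i-1},\mu)\Big|+O_p(h+n^{-1/2}).
\]
By \eqref{eq:euler} and the property of $\eta$, the difference $\varrho'(z_i)-\varrho'(W_1^{i-1})1\{R_{i-1}=R_i=0\}$ tends to zero in $L^2$, uniformly in $i$.
The subtracted terms are martingale differences, because $\varrho'$ is odd.
So the average above tends to zero in probability for each $\mu$. By \ref{A4} and compactness, it does so uniformly in $\mu$.
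Thus $\Xi_n1_{E_n}=o_p(\sqrt h)$, and \eqref{eq:bias} forces $\Pr(E_n)\to0$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use the H\'ajek--Le Cam theorem in the following form \citep[Theorem 3.11.5]{vdvw}.
Suppose that, under $P_{n,0}$ and for each $u\in\mathbb R^k$,
\[
\log(dP_{n,u}/dP_{n,0})=u^\top\Delta_n-\tfrac12u^\top\mathcal Ju+o_p(1),\qquad\Delta_n\xrightarrow{\mathcal L}N(0,\mathcal J),
\]
with $\mathcal J$ nonsingular. Then all statistics $S_n$ satisfy
\begin{equation}\label{eq:hajek}
\sup_{F\text{ finite}}\ \liminf_n\ \max_{u\in F}\E_{n,u}\ell(S_n-u_1)\ge\int\ell\,dN\big(0,(\mathcal J^{-1})_{11}\big).
\end{equation}

We begin with (ii). Fix $m$ and a smooth probability density $\chi$ supported in $[-1,1]$. With $s=\sigma_0\sqrt h$ and $u\in\mathbb R^2$, set
\[
\sigma_{n,u}=\sigma_0e^{u_1/\sqrt n},\qquad g_{n,u}(z)=g_0(z)+\frac{u_2\,p}{\ep_1s\sqrt n}\,\chi''(z/s).
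\]
Then $\|g_{n,u}-g_0\|_\alpha=O((nh^{1+\alpha})^{-1/2})\to0$. Since $g_0(0)>0$ and $\int\chi''=0$, we have $g_{n,u}\in\mathcal G_\alpha$ for large $n$.
Let $P_{n,u}$ be the corresponding law.

\subsection*{A more informative experiment}
Call an index $i$ \emph{near} if $R_i=0$, or if $R_i=1$ and $|Z_i|\le s$. Call it \emph{far} if $R_i=1$ and $|Z_i|>s$, and \emph{replaced} if $R_i=2$.
Let $N=\lceil n/m\rceil$, $\tau_{-1}=0$ and $\tau_k=(km+1/2)h$ for $0\le k\le N$.
We reveal $Y_1,\dots,Y_{Nm}$, the type of every index, and all the values $X_{\tau_k}$. A lower bound for these data is also one for the original data.

The probabilities of the three types, and the law of $Z_i$ at a far index, do not depend on $u$.
Let $p_n\to p$ be the probability of being near, and put $v=u/\sqrt n$. At a near index, $(Y_i-X_{t_i})/s$ has law
\[
\pi_{n,v}(dz)=\pi_{n,0}(dz)+v_2(p/p_n)\chi''(z)\,dz,
\]
where $\pi_{n,0}$ is supported in $[-1,1]$ and $\pi_{n,0}(\{0\})\to1$.

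Let $\bar P_{n,u}$ be the law obtained by freezing the drift at $b_0(X_{\tau_k})$ on each interval $[\tau_k,\tau_{k+1})$. Such a comparison with an Euler scheme goes back to \citet{milstein}.
We first prove local asymptotic normality of the revealed data under $\bar P_{n,u}$.

\subsection*{Local asymptotic normality}
The pair $(x_0,X_{\tau_0})$ contributes a factor $1+o_p(1)$ to the likelihood ratio.
For $k\ge0$, subtract $X_{\tau_k}+b_0(X_{\tau_k})(t-\tau_k)$ from each non-replaced observation made at a time $t\in(\tau_k,\tau_{k+1}]$, including $X_{\tau_{k+1}}$, and divide by $s$.
This transformation is invertible and free of $u$, and it produces $N$ i.i.d.\ blocks.

To describe one block, let $\varphi_{v_1}$ be the density of $e^{v_1}(w_{1/2},w_{3/2},\dots,w_{m-1/2},w_m)$. Let $\mathcal N$ be the set of near indices. Given the types, let $U\in\mathbb R^{m+1}$ have density
\[
\Phi_n(y;v)=\int\varphi_{v_1}\Big(y-\sum_{j\in\mathcal N}z_je_j\Big)\prod_{j\in\mathcal N}\pi_{n,v}(dz_j).
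\]
The block is equivalent to the types, the coordinates $U_j$ for $j\in\mathcal N\cup\{m+1\}$, the values $sU_j+Z_j$ at far indices, and the values $Z_j'$ at replaced indices.
Only the conditional law of $U$ depends on $v$.

For large $n$ we have $\Phi_n(\cdot\,;0)\ge\varphi_0/2$. For small $v$, the function $\Phi_n$ and its first two derivatives in $v$ are bounded by $C\varphi_0^{3/4}$, where $C$ may now depend on $m$ and $\chi$.
Hence, under $v=0$,
\[
\Phi_n(U;v)/\Phi_n(U;0)=1+v^\top\lambda_n+O_{L^2}(|v|^2),\qquad\lambda_n=\partial_v\log\Phi_n(U;0),
\]
with $\E\lambda_n=0$ and $\sup_n\E|\lambda_n|^3<\infty$. Also, $\lambda_n$ converges pointwise to
\[
\lambda=\frac1{\varphi_0(U)}\Big(\partial_{v_1}\varphi_{v_1}(U)\big|_{v_1=0},\ \sum_{j\in\mathcal N}\int\partial_j^2\varphi_0(U-ze_j)\chi(z)\,dz\Big).
\]
The likelihood ratio of the block is the conditional expectation of the ratio above. It equals $1+v^\top\bar\lambda_n+O_{L^2}(|v|^2)$, where $\bar\lambda_n=\E[\lambda_n\mid\text{block}]$ and the remainder is centred.

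Translation is continuous in $L^1$. So the joint null law of $U$ and the block converges in total variation to a law with the following properties. The set $\mathcal N$ is distributed as $\cA$, the vector $U$ has density $\varphi_0$ given the types, and the far and replaced values are independent of $U$ given the types.
The bound on third moments allows us to truncate $\lambda_n$. It follows that $\operatorname{Cov}(\bar\lambda_n)\to\operatorname{Cov}(\bar\lambda)$, where
$\bar\lambda=\E[\lambda\mid\cA,U_{\cA\cup\{m+1\}}]$ under the limit law.
Expanding the logarithm and applying Lyapunov's theorem to the $N$ blocks proves local asymptotic normality, with $\mathcal J=\operatorname{Cov}(\bar\lambda)/m$.

\subsection*{The information matrix}
The vector $\bar\lambda$ is given by the formula for $\lambda$, with $\varphi_{v_1}$ replaced by the marginal density of $U'=U_{\cA\cup\{m+1\}}$. Let $\Omega$ be the precision matrix of $U'$.
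As the support of $\chi$ shrinks to $\{0\}$, dominated convergence gives, in $L^2$,
\[
\bar\lambda\to\Big(U'^\top\Omega U'-|\cA|-1,\ \sum_{j\in\cA}\{(\Omega U')_j^2-\Omega_{jj}\}\Big).
\]
Let $\Omega_\cA$ be the $\cA\times\cA$ submatrix of $\Omega$. Given $\cA$, this limit is centred with covariance
\[
2\begin{pmatrix}|\cA|+1&\tr\Omega_\cA\\\tr\Omega_\cA&\tr\Omega_\cA^2\end{pmatrix}.
\]
The matrix $\Omega_\cA$ differs from the $\cA\times\cA$ submatrix of $L_\cA$ only in its first and last diagonal entries, and by bounded amounts.
Letting $m\to\infty$ and using \eqref{eq:lln}, we see that $\mathcal J$ can be made arbitrarily close to
\[
\mathcal J_\infty=2p\begin{pmatrix}1&2\kappa_1\\2\kappa_1&4\kappa_2+2\kappa_1^2\end{pmatrix},\qquad
(\mathcal J_\infty^{-1})_{11}=\frac1{2p}\cdot\frac{2\kappa_2+\kappa_1^2}{2\kappa_2-\kappa_1^2}=\frac1{I_1(\ep)} .
\]

\subsection*{Return to the diffusion}
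Let $\tau(t)$ be the last $\tau_k\le t$, and put $\Gamma_n=\int_0^{\tau_N}\{b_0(X_t)-b_0(X_{\tau(t)})\}^2dt$.
Both drifts grow at most linearly. By Girsanov's theorem, $P_{n,u}$ and $\bar P_{n,u}$ are therefore equivalent as laws of the path up to $\tau_N$ and the contamination variables.
The density of either with respect to the other is the stochastic exponential of a local martingale with quadratic variation $\Gamma_n/\sigma_{n,u}^2$.
So their total variation distance tends to zero as soon as $\Gamma_n\to0$ in probability under one of them.

For $u=0$, we have $\E\Gamma_n=O(nh^2)$ under $P_{n,0}$, by \eqref{eq:inc}.
The statistic $\Gamma_n'=h^3\sum_kb_0(X_{\tau_k})^2$ tends to zero in probability under $P_{n,0}$ by \ref{A3}, and hence under $\bar P_{n,0}$.
It is a function of the revealed data, for which local asymptotic normality gives contiguity. So it also tends to zero under $\bar P_{n,u}$. Under that law,
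\[
\Gamma_n\le C\Gamma_n'+C\int_0^{\tau_N}(w_t-w_{\tau(t)})^2dt=o_p(1)+O_p(nh^2).
\]
Thus $P_{n,u}$ and $\bar P_{n,u}$ merge in total variation for every $u$.

Since $\ell$ is bounded, \eqref{eq:hajek} holds for $P_{n,u}$ with $S_n=\sqrt n\log(\check\sigma_n/\sigma_0)$. Letting $\mathcal J\to\mathcal J_\infty$ proves (ii).
For (i), keep $g=g_0$ and use only the parameter $u_1$. The information is then $2(mp+1)/m$, which tends to $I_0(\ep)$.

Finally, we prove (iii). For fixed $n$, the law of $(Y_1,\dots,Y_n)$ is continuous in $(\sigma,g)$ for the total variation distance.
It is Lipschitz in $g$, uniformly in $\sigma$, because $\|\cdot\|_\alpha$ dominates the $L^1$ norm.
As for $\sigma$, the Girsanov argument above shows that the law of $(X_{t_i})_{i\le n}$ is a limit in total variation, locally uniformly in $\sigma$, of the laws given by Euler schemes with vanishing mesh. Each of these is continuous in $\sigma$ by Scheff\'e's lemma.
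Hence $\mathcal R_n$ is continuous, and the sets
\[
\{(\sigma,g)\in O\times\mathcal G_\alpha:\ \mathcal R_n(\sigma,g)\le r_1-1/k\text{ for all }n\ge k\},\qquad k\ge1,
\]
are closed. They have empty interior by (ii). Their union contains every point at which $\limsup_n\mathcal R_n<r_1$, which completes the proof. \qed

\end{document}
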